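# How Far Can Message Passing Prune? A Tight Trade-off Between Depth, Size and Retained Value for Maximum Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are used to shrink the ground set of an optimization problem before a solver is called. We determine their worst-case limits for Maximum Cover with a size constraint $k$. A pruner with $r$ rounds of message passing that retains an $\alpha$ fraction of the optimum must, on some $n$-vertex graphs, keep $(\alpha/(11\sqrt r))^{r+1}n$ vertices in expectation. Without random vertex features, this holds for a budget $k=O(r/\alpha)$. With random features, unlimited width and $\sqrt n$ bits of global advice, it holds for a budget $k\le n^{1-1/(14r)}$. Conversely, for $\alpha\le 1/81$, an explicit pruner with $r$ rounds and one global readout keeps at most $3k+(300\alpha/\sqrt r)^{r+1}n$ vertices in expectation. In particular, no network of constant depth in these classes can match the $O(k\log n)$ size guarantee of Nath and Kuhnle's QuickPrune.

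## 1 INTRODUCTION

When a solver must choose $k$ vertices from a very large graph, it is natural to discard most of the candidates first. A popular way to do so is to score each vertex with a small neural network and keep those that score well [2, 3]. The scores are computed in parallel, and each depends only on a neighborhood of its vertex.

Nath and Kuhnle [1] asked which pruning methods admit guarantees. Their sequential algorithm QuickPrune retains a constant fraction of the optimum of a monotone submodular function. Under a size constraint $k$, it keeps $O(k\log n)$ elements. They also introduced GnnPruner, a two-layer graph convolutional network with random vertex features. It beat the earlier learned pruners in most of their experiments, but it has no guarantee.

We study how far a pruner of this kind can be improved, using the first application in [1]. In Maximum Cover, the ground set is the vertex set $V$ of a graph $G$, and $f(S)$ counts the vertices in or adjacent to $S$. Write $f_k(X)=\max\{f(S):S\subseteq X,\ |S|\le k\}$.

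**Problem definition (Pruning at depth $r$).** Given $G$ and $k$, use $r$ rounds of message passing to produce a random set $\mathcal U'\subseteq V$ such that

- $\mathcal U'$ has *retention* $\alpha$, that is, $\mathbb E f_k(\mathcal U')\ge\alpha f_k(V)$;
- $\mathbb E|\mathcal U'|$ is as small as possible.

The pruner does not have to find a solution. It may keep many more than $k$ vertices, and it is credited with the best $k$ of them. This freedom raises two questions.

> *Can a shallow network, given enough width and training, match the guarantee of QuickPrune? If it cannot, how much does each additional layer buy?*

**Contributions.** We answer both questions. For $\alpha\le1/81$, and apart from an additive $O(k/n)$, the fraction of vertices that a depth-$r$ pruner must keep in the worst case is
$$\left(\Theta\!\left(\frac{\alpha}{\sqrt r}\right)\right)^{r+1}.$$

The lower bound (Theorem 1) holds for all $\alpha\in(0,1]$, even if the network is designed for the hard graph itself. Without random features, the hard budget does not grow with $n$. With random features and global advice, the hard budget is at most $n^{1-1/(14r)}$. In both cases a network of constant depth must keep $\Omega(n)$ vertices, while QuickPrune keeps $o(n)$. The upper bound (Theorem 2) holds on every graph and needs no training.

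As a consequence, fix $\alpha\le 1/81$ and ask for size $k\,\mathrm{polylog}(n)$. Without random features, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient. With them, depth $\Omega(\sqrt{\log n/\log\log n})$ is necessary (Corollary 1).

A size constraint is a special case of a knapsack constraint, so the lower bound also applies to knapsack budget ranges as in [1].

**Organization.** Sections 1.1 and 1.2 discuss earlier work and define the model. Section 2 gives the lower bound and Section 3 the matching pruner. Section 4 lists limitations and open questions. The appendices prove the supporting propositions.

### 1.1 Related Work

**Pruning with guarantees.** Following [1], Kuhnle [4] showed that $1-1/e$ is the best retention achievable with polynomially many value queries. That bound limits access to an oracle. Ours limits the distance over which information travels, and it applies to arbitrarily small constant retention.

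**Lower bounds for local computation.** The closest work is that of Kuhn, Moscibroda and Wattenhofer [5]; see also [6]. They show that polylogarithmic approximations of minimum vertex cover and minimum dominating set need $\Omega(\sqrt{\log n/\log\log n})$ rounds. We follow their plan of prescribing degrees between clusters so that useful and useless vertices look alike, and then passing to a locally tree-like lift. Layered clusters with matched degrees also appear in lower bounds for matching [7].

The bounds in [5] concern outputs that cover everything. A pruned set need only contain a partial solution, and it may be oversized. We therefore use a different construction, a chain of $O(r)$ clusters. It forces the pruner to keep a fraction of all vertices that does not shrink as $k/n\to0$, and it gives the exact exponent $r+1$.

**Limits of graph neural networks.** Networks without vertex features are bounded by color refinement [8]. Sato, Yamada and Kashima [9, 10] derived approximation ratios of networks from distributed algorithms and showed that random features help. Loukas [11] proved depth–width trade-offs. Loevenich et al. [12] study covering under a bounded information horizon. These works concern distinguishing graphs or computing solutions. We know of no earlier trade-off between depth and the size of a pruned ground set.

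**Local covering algorithms.** Our pruner alternates sampling weights with filtering, in the spirit of sample-and-prune [13]. Its analysis balances multiplicative against additive progress, an idea from distributed covering algorithms [14, 15].

### 1.2 Preliminaries and Notation

Graphs are simple, $n=|V|$, and $1\le k\le n$. The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$. For $z\in\mathbb R_{\ge0}^V$, let $z(X)=\sum_{v\in X}z_v$ and $|z|=z(V)$.

A **featured pruner of depth $r$** gives every vertex an independent random feature $\sigma_v^0$ from a common distribution. An *advice string* $w$ of fixed length, which is an arbitrary function of $G$, $k$ and all the features, is announced to every vertex. For $t=1,\dots,r$, each vertex computes
$$\sigma_v^t=F_t\big(w,\ \sigma_v^{t-1},\ \{\!\{\sigma_u^{t-1}:u\in N(v)\}\!\}\big),$$
where the last argument is a multiset. Vertex $v$ is kept if $F_{\rm out}(w,\sigma_v^r)=1$. The maps are arbitrary measurable functions, states have unlimited size, and the maps may depend on $G$ and $k$. The advice can hold, to finite precision, the outputs of global pooling layers or the cutoff for keeping the highest scores.

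A **structural pruner of depth $r$** starts from a constant $\sigma_v^0$ and has no advice. It outputs any random set for which $\Pr(v\in\mathcal U')$ is a function of $\sigma_v^r$. The maps may again depend on $G$ and $k$, so global readouts are free. Keeping the highest scores, with ties broken uniformly at random, is an example.

Degrees take one round to compute. Thus pruning by degree rank, as in GCOMB [2], is structural of depth 1. GnnPruner, whose two layers are normalized by degrees, is featured of depth at most 3.

The experiments in [1] measure the value found by a heuristic after pruning, relative to its value before pruning. If the heuristic is greedy and this ratio is $\alpha$, then the retention is at least $(1-1/e)\alpha$. So Theorem 1 covers that metric too, with $\alpha$ rescaled.

## 2 A LOWER BOUND FOR EVERY DEPTH

In the following theorem, $M$ is a free parameter. It makes the graph large and the budget negligible compared with the number of vertices kept.

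**Theorem 1.** *Let $r,M\ge1$ be integers, let $\alpha\in(0,1]$, and put $\Lambda=(11r/\alpha)^{3r}M$.*

*(a) There is an instance with $k\le22r/\alpha$ and $M\le n\le\Lambda^2$ on which every structural pruner of depth $r$ and retention $\alpha$ satisfies*
$$\mathbb E|\mathcal U'|\ \ge\ \max\left\{\Big(\frac{\alpha}{11\sqrt r}\Big)^{r+1}n,\ \ Mk\right\}.\tag{1}$$

*(b) There is an instance with $k\le n^{1-1/(14r)}$ and $M\le n\le\Lambda^{14r}$ on which (1) holds for every featured pruner of depth $r$ and retention $\alpha$ that has at most $\sqrt n$ bits of advice.*

### 2.1 The Hard Instance

A set $O$ of $k$ vertices covers a large set $Z$ without overlap. We hide $O$ among many *decoys* of the same degree, whose edges crowd into a small *trap*. A pruner could recognize the trap by its high degree. To prevent this, we raise the degrees in $Z$ using a second, larger family of decoys. That family spends only a small share of its edges on $Z$, so it needs a trap of its own. Each repetition of this step delays the pruner by two rounds.

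**Parameters.** Set
$$J=\lceil r/2\rceil,\qquad p=\lceil10/\alpha\rceil,\qquad q=Jp,\qquad T=pq.$$
For $1\le j\le J$, let $\rho_j=T-q-\max\{0,J-j-1\}$, so that $T/2\le\rho_j\le T$. Start from $b_J=M$ and $s_J=M+1$, and define, for $j=J,\dots,1$,
$$s_{j-1}=\rho_jb_j,\qquad b_{j-1}=s_{j-1}-s_j.$$
Then $s_j=1+b_j+\dots+b_J$. If $s_j\le2b_j$, then $s_j\le s_{j-1}/2$, and hence $s_{j-1}\le2b_{j-1}$. By downward induction,
$$s_j\le2b_j,\qquad b_j\le b_{j-1}\le s_{j-1}\le Tb_j,\qquad M\le b_1\le T^{J-1}M.\tag{2}$$
Let $c=b_1$ if $r$ is odd and $c=pb_1$ if $r$ is even. Finally, let $\theta=Tc$.

**Clusters.** For an integer $m\ge1$, the clusters have sizes
$$|O|=2qm,\qquad |Z|=2q\theta m,\qquad |D_j|=2Tb_jm,\qquad |R_j|=2\theta m\qquad(1\le j\le J).$$
The $D_j$ are the decoys and the $R_j$ are the traps. When $r$ is odd, $R_1$ is omitted. Vertices of $O$ and of the $D_j$ are *heavy*, and all others are *light*.

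**Edges.** Each row of the table specifies a biregular bipartite graph.

| $X$ | $Y$ | Neighbors in $Y$ of a vertex of $X$ | Neighbors in $X$ of a vertex of $Y$ |
|---|---|---|---|
| $O$ | $Z$ | $\theta$ | $1$ |
| $D_j$ | $Z$ | $qc$ | $b_j$ |
| $D_j$ | $R_i$, for $i\ge j+2$ | $c$ | $b_j$ |
| $D_j$ | $R_j$ | $\rho_jc$ | $s_{j-1}$ |

If $r$ is odd, the missing edges between $D_1$ and $R_1$ are replaced by a $\rho_1c$-regular graph inside $D_1$. If $r$ is even, each of $Z,R_2,\dots,R_J$ also contains a $b_0$-regular graph. There are no other edges.

An *$m$-realization* is a graph with these cluster sizes and degrees. Its budget is $k=|O|$.

### 2.2 Proof of Theorem 1

Appendix A proves the four propositions below. The first shows that the construction is consistent and that the last family of decoys is large.

**Proposition 1.** *A 1-realization exists. In every $m$-realization, all heavy vertices have degree $\theta$, and all light vertices have a common degree of at most $\theta$. Moreover, $|V\setminus Z|\le4|Z|/p$, $\ n\le\theta^2m$, and*
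$$|D_J|=pMk,\qquad |D_J|\ge\frac{n}{2J^Jp^r}.$$

Next, a pruned set is valuable only if it contains much of $O$.

**Proposition 2.** *In an $m$-realization, every $X\subseteq V$ satisfies*
$$\frac{f_k(X)}{f_k(V)}\le\frac{|X\cap O|}{k}+\frac\alpha2.$$

Message passing uncovers at most one cluster per round. To state this, list the traps and decoys as
$$(X_2,\dots,X_{r+1})=\begin{cases}(R_1,D_1,R_2,D_2,\dots,R_J,D_J)&\text{if $r$ is even},\\ (D_1,R_2,D_2,\dots,R_J,D_J)&\text{if $r$ is odd}.\end{cases}$$
Let $\mathcal P_0=\{V\}$. For $1\le t\le r$, let $\mathcal P_t$ be the partition of $V$ into $X_2,\dots,X_t$, the set $H_t$ of remaining heavy vertices, and the set $L_t$ of remaining light vertices. Each partition refines the previous one, and $H_r=O\cup D_J$.

**Proposition 3.** *In an $m$-realization and for $1\le t\le r$, any two vertices in the same class of $\mathcal P_t$ have equally many neighbors in each class of $\mathcal P_{t-1}$.*

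Random features allow a pruner to detect short cycles. We remove most such cycles by taking a lift, and then use concentration to handle the advice.

**Proposition 4.** *For $m=\theta^{4r+8}$, there is an $m$-realization on which every featured pruner of depth $r$ with at most $\sqrt n$ bits of advice satisfies*
$$\frac{\mathbb E|\mathcal U'\cap O|}{k}\le\frac{\mathbb E|\mathcal U'|}{|D_J|}+\frac\alpha4.\tag{3}$$

*Proof of Theorem 1.* For (a), take a 1-realization. By Proposition 3 and induction on $t$, a structural pruner assigns the same state $\sigma^t$ to all vertices in a class of $\mathcal P_t$. It therefore keeps all vertices of $O\cup D_J$ with the same probability, so (3) holds. For (b), take the realization from Proposition 4.

In both cases, Proposition 2 and retention $\alpha$ give $\mathbb E|\mathcal U'\cap O|\ge\alpha k/2$. Then (3) gives $\mathbb E|\mathcal U'|\ge\alpha|D_J|/4$. We have $10/\alpha\le p\le11/\alpha$ and $J^J\le r^{(r+1)/2}$. Hence Proposition 1 yields
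$$\frac{\alpha|D_J|}4\ge Mk\qquad\text{and}\qquad\frac{\alpha|D_J|}4\ge\frac{\alpha n}{8J^Jp^r}\ge\Big(\frac{\alpha}{11\sqrt r}\Big)^{r+1}n.$$

It remains to check the sizes. By (2), $M\le\theta\le pT^JM\le\Lambda$, and clearly $n\ge\theta$. In (a), $k=2Jp\le22r/\alpha$ and $n\le\theta^2$. In (b), $n\le\theta^{4r+10}\le\theta^{14r}$, so $k=|Z|/\theta\le n^{1-1/(14r)}$. ∎

## 3 LOCALPRUNE: A MATCHING PRUNER

The pruner in this section passes deterministic messages and tosses one independent coin per vertex at the end. It therefore belongs to both classes of Section 1.2.

**Theorem 2.** *Let $r\ge1$ and $0<\alpha\le1/81$. On every graph and for every size constraint $k$, LocalPrune (Alg. 2) has retention $\alpha$ and satisfies*
$$\mathbb E|\mathcal U'|\le3k+\Big(\frac{300\,\alpha}{\sqrt r}\Big)^{r+1}n.$$
*It uses $r$ rounds of message passing, followed by one global summation of $O(\log n)$ numbers per vertex.*

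### 3.1 Weights for a Single Threshold

Put $\beta=81\alpha\le1$ and $I=\lfloor r/2\rfloor$. Alg. 1 takes an integer $h\ge1$, which serves as a guess for the useful number of neighbors per chosen vertex. A vertex stays in play while it has at least $2h$ neighbors that carry little weight. The less weight they carry, the faster its own weight grows.

> **Algorithm 1: Weights$(h)$**
>
> 1. If $r$ is even, set $x^0_v=k/n$ for all $v$. If $r$ is odd, set $x_v^0=k/(\beta n)$ when $|N[v]|\ge2h$, and $x^0_v=0$ otherwise.
> 2. For each stage $j=0,\dots,I-1$:
>    - Each $u$ computes its *load* $\ell_u^j=x^j(N[u])$. It is *open at stage $j$* if $\ell_u^0+\dots+\ell_u^j<\beta$.
>    - If $x_v^j>0$ and $N[v]$ has at least $2h$ open vertices, let $\mu_v^j$ be the $h$-th smallest of their loads, and set $x_v^{j+1}=x_v^j/(\beta\mu_v^j)$. Otherwise set $x_v^{j+1}=0$.
> 3. Return $y=x^1+\dots+x^I$, $\ z=x^0+y$, and $A=\{v:x_v^I>0\}$.

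The division is valid because $\mu_v^j\ge x_v^j>0$. Each stage takes two rounds, and Step 1 takes one round when $r$ is odd. The total is $r$.

We measure a weight vector by its fractional coverage,
$$\Phi(z)=\sum_{u\in V}\min\{1,z(N[u])\}.$$
Note that $\Phi(tz)\ge t\,\Phi(z)$ for $0\le t\le1$. Appendix B proves the statements below. The first says that the added weight is never wasted.

**Proposition 5.** $\Phi(y)\ge\beta h|y|/2$.

A vertex that survives every stage has seen small loads throughout, so its weight is large. Hence few vertices survive, unless the total weight is large.

**Proposition 6.** *With the convention that $(2/I)^I=1$ for $I=0$,*
$$|A|\le\frac{|z|}{k}\,\beta^r\Big(\frac2I\Big)^In.$$

The value of an optimal solution is accounted for by the survivors, the weights and the threshold.

**Proposition 7.** $f_k(V)\le f_k(A)+\Phi(z)/\beta+2hk$.

Finally, sampling turns fractional coverage into a feasible solution.

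**Lemma 1.** *Suppose that $|z|\le\lambda k$ with $\lambda\ge1$. Let $W$ contain each $v$ independently with probability at least $\min\{1,z_v\}$. Then $\mathbb Ef_k(W)\ge\Phi(z)/(8\lambda)$.*

### 3.2 The Pruner and Proof of Theorem 2

The pruner tries all thresholds in parallel and uses two consecutive ones.

> **Algorithm 2: LocalPrune**
>
> 1. Run Weights$(h)$ for $h=1,2,4,\dots$, up to the first value with $2h>n$. Sum $|y|$ and $|z|$ globally for every run.
> 2. Let $h$ be the smallest threshold whose run has $|z|\le2k$. Take $z$ and $A$ from that run.
> 3. If $h>1$ and the run for $h/2$ returned a vector $y$ with $|y|>k$, set $z'=ky/|y|$. Otherwise set $z'_v=k/n$ for all $v$.
> 4. Keep each $v$ independently with probability $\min\{1,\ z_v+z_v'+\beta\mathbf 1[v\in A]\}$.

Step 2 is well defined, since the last run has $y=0$ and $|x^0|\le k$.

*Proof of Theorem 2.* We have $|z'|=k$. We claim that
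$$\Phi(z')\ge\beta\min\{n,\ hk/4\}.\tag{4}$$
If $z'=ky/|y|$, this follows from Proposition 5 for the threshold $h/2$. If $h=1$, then $\Phi(z')\ge k$, which suffices.

In the remaining case, the run for $h/2$ has $|z|>2k$ and $|y|\le k$, so it has $|x^0|>k$. Then $r$ is odd, and more than $\beta n$ vertices have $|N[v]|\ge h$. Each of them contributes at least $\min\{1,hk/n\}$ to $\Phi(z')$. This proves (4).

Let $E=\mathbb Ef_k(\mathcal U')$. Lemma 1 gives $\Phi(z)\le16E$ and $\Phi(z')\le8E$. Each vertex of $A$ is kept with probability at least $\beta$, so $\beta f_k(A)\le E$. If the minimum in (4) is $n$, then $\beta f_k(V)\le\beta n\le8E$. Otherwise, Proposition 7 and (4) give
$$\beta f_k(V)\le\beta f_k(A)+\Phi(z)+8\Phi(z')\le81E.$$
In both cases the retention is at least $\beta/81=\alpha$.

For the size, Proposition 6 gives
$$\mathbb E|\mathcal U'|\le3k+\beta|A|\le3k+2\beta^{r+1}(2/I)^In.$$
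It suffices to show that $2(2/I)^I\le(3.7/\sqrt r)^{r+1}$, because $81\cdot3.7<300$. This is clear for $r=1$. For $r\ge2$, we have $I\ge r/3$ and $(r+1)/2-I\in\{1/2,1\}$. Therefore
$$2(2/I)^I\le2\max\{1,r/6\}\,(6/r)^{(r+1)/2}\le\big(1.5\sqrt{6/r}\big)^{r+1}\le(3.7/\sqrt r)^{r+1}.\qquad∎$$

Together, the two theorems bound the depth needed to compete with QuickPrune.

**Corollary 1.** *Fix $\alpha\in(0,1]$. Consider pruners that have retention $\alpha$ and expected size $k\,\mathrm{polylog}(n)$ on every instance. For infinitely many $n$:*

- *structural pruners need depth $\Omega(\log n/\log\log n)$;*
- *featured pruners with at most $\sqrt n$ bits of advice need depth $\Omega(\sqrt{\log n/\log\log n})$.*

*If $\alpha\le1/81$, then depth $O(\log n/\log\log n)$ suffices in both classes, with expected size at most $3k+1$.*

*Proof.* Apply Theorem 1 with $M=r^r$ and $r\to\infty$. In part (a), $\log n=O(r\log r)$. In part (b), $\log n=O(r^2\log r)$. In both parts $\log\log n\ge\log r$, and $M$ exceeds every fixed power of $\log n$. So (1) rules out depth at most $r$, and $r$ has the stated order in terms of $n$. For the upper bound, choose $r$ in Theorem 2 so that $(300\alpha/\sqrt r)^{r+1}\le1/n$. ∎

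## 4 CONCLUDING REMARKS AND FUTURE DIRECTIONS

For Maximum Cover, the guarantee of QuickPrune cannot be transferred to GnnPruner or to any other message-passing pruner of constant depth in our model. Width, training and random features do not change the worst-case exponent $r+1$.

The bounds are worst-case and their constants are not optimized, so they are consistent with the good empirical results in [1]. They do not cover vertex features that are computed globally, such as the eigenvector centrality used by LeNSE [16]. The upper bound is for one size constraint and for $\alpha\le1/81$.

Two questions remain open. First, our bound for featured pruners uses a budget that is polynomial in $n$. It would be useful to know whether networks of bounded width also fail for small budgets. Second, Corollary 1 leaves a quadratic gap in the depth of featured pruners. The gap arises because the lift has $\theta^{\Theta(r)}$ vertices, the same obstacle as in [5].

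## A Proofs for Section 2

*Proof of Proposition 1.*

**Existence.** Suppose that $|X|d=|Y|d'$ and $d\le|Y|$. Join the $i$-th vertex of $X$ to the vertices $id,\dots,id+d-1$ of $Y$, with indices taken modulo $|Y|$. This gives a simple bipartite graph with degrees $d$ and $d'$. Every row of the table meets both conditions, since $\theta=Tc$ and $s_{j-1}=\rho_jb_j$.

A set of even size carries a regular graph of any smaller degree. If $r$ is odd, then $\rho_1c\le\theta<2\theta=|D_1|$. If $r$ is even, then $b_0\le\theta/p$, which is less than $|Z|$ and $|R_j|$. So a 1-realization exists.

**Degrees.** A vertex of $O$ has degree $\theta$. A vertex of $D_j$ has degree
$$(q+\max\{0,J-j-1\}+\rho_j)c=\theta.$$
A vertex of $Z$ has $1+b_1+\dots+b_J=s_1$ heavy neighbors. For $i\ge2$, a vertex of $R_i$ has $b_1+\dots+b_{i-2}+s_{i-1}=s_1$ heavy neighbors.

If $r$ is odd, all light vertices therefore have degree $s_1\le2b_1\le\theta$. If $r$ is even, the internal edges raise these degrees to $s_1+b_0=s_0$. This is also the degree in $R_1$, and $s_0\le Tb_1=\theta/p$.

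**Sizes.** The traps contain at most $2J\theta m$ vertices. The decoys contain at most $2Ts_1m\le4\theta m$ vertices, and $|O|\le2\theta m$. Hence
$$|V\setminus Z|\le8J\theta m=4|Z|/p.$$
It follows that $n\le2|Z|=4q\theta m\le\theta^2m$. Finally, $|D_J|/k=TM/q=pM$, and
$$\frac{|D_J|}n\ge\frac{2TM}{4q\theta}=\frac M{2qc}.$$
By (2), $qc/M$ is at most $qT^{J-1}=J^Jp^{2J-1}$ when $r=2J-1$, and at most $J^Jp^{2J}$ when $r=2J$. Both bounds equal $J^Jp^r$. ∎

*Proof of Proposition 2.* The set $O$ covers $Z$, so $f_k(V)\ge|Z|=k\theta$.

Every vertex outside $O$ covers at most $\theta/p$ vertices of $Z$. Indeed, a decoy covers $qc=\theta/p$ of them, and a trap vertex covers none. A vertex of $Z$ covers only itself within $Z$ if $r$ is odd, and it covers $b_0+1\le s_0\le\theta/p$ vertices of $Z$ if $r$ is even.

So for $S\subseteq X$ with $|S|\le k$,
$$f(S)\le\theta|X\cap O|+\frac{k\theta}p+|V\setminus Z|\le\Big(\frac{|X\cap O|}k+\frac5p\Big)|Z|.$$
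The claim follows because $5/p\le\alpha/2$. ∎

*Proof of Proposition 3.* The case $t=1$ is the statement about degrees in Proposition 1. Let $t\ge2$. Vertices in the same cluster have equally many neighbors in every cluster, so only the classes $H_t$ and $L_t$ need an argument.

Let $v\in H_t$. If $v\in O$, all its neighbors lie in $Z$. Otherwise, $v\in D_j$ for a cluster $D_j$ listed after position $t$. This cluster is not $X_2$, so it has no internal edges, and $R_j$ immediately precedes it. The neighbors of $v$ lie in $Z$ and in traps $R_i$ with $i\ge j$, all of which have position at least $t$. In both cases, all $\theta$ neighbors of $v$ lie in $L_{t-1}$.

Let $u\in L_t$. Then $u\in Z$, or $u\in R_i$ for a trap listed after position $t$. In the latter case $i\ge2$, and $D_{i-1}$ has position at least $t$, so every $D_j$ among $X_2,\dots,X_{t-1}$ has $j\le i-2$. In both cases, $u$ has exactly $b_j$ neighbors in each $D_j$ among $X_2,\dots,X_{t-1}$.

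The light neighbors of $u$ lie in its own cluster, which is contained in $L_{t-1}$. There are $b_0$ of them if $r$ is even and none if $r$ is odd. All remaining neighbors lie in $H_{t-1}$. Their number is the same for every $u\in L_t$, because all light vertices have the same degree. ∎

*Proof of Proposition 4.* Put $\delta=1/\theta$ and $B=2\theta^r$. Since $\theta\ge p^2\ge100/\alpha^2$, we have $\theta\ge100$ and $\delta\le\alpha/20$. From any vertex there are at most $B$ non-backtracking walks of length at most $r$. Call the vertex *tree-like* if these walks end at distinct vertices.

**Step 1: most vertices can be made tree-like.** Start with a 1-realization. Replace each vertex by $m$ copies, and each edge by an independent, uniformly random perfect matching between the corresponding copies. The result is an $m$-realization.

Fix a vertex and reveal its non-backtracking walks in breadth-first order. Until two walks first collide, each extension reveals a new matching edge. The other end of that edge is uniform among at least $m-B$ copies, of which at most $B$ have been visited. So the vertex fails to be tree-like with probability at most
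$$\frac{B^2}{m-B}\le\frac{8\theta^{2r}}m\le\frac\delta2.$$
Let $O'$ and $D'$ be the tree-like vertices of $O$ and $D_J$. By linearity of expectation, some outcome satisfies
$$\frac{|O\setminus O'|}{|O|}+\frac{|D_J\setminus D'|}{|D_J|}\le\delta.$$
Fix this graph. It does not depend on the pruner.

**Step 2: for fixed advice, $O'$ and $D'$ are treated alike.** We use the standard link between local views and covering trees [18]. Let $u$ and $u'$ lie in the same class of $\mathcal P_t$. We claim that their rooted trees of non-backtracking walks of length at most $t$ are isomorphic. For $t\ge1$, we claim the same when one first step is forbidden at each root, provided the two forbidden neighbors lie in the same class of $\mathcal P_{t-1}$.

The case $t=0$ is trivial. For $t\ge1$, Proposition 3 gives a bijection $N(u)\to N(u')$ that preserves the classes of $\mathcal P_{t-1}$. It can be chosen to match the forbidden neighbors. Apply the induction hypothesis to every other matched pair, forbidding the steps back to $u$ and $u'$. This proves the claim.

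Now fix a string $w$, and run the pruner with this string in place of its advice. Let $Y_v^w\in\{0,1\}$ be the decision at $v$. It is a function of the depth-$r$ tree of $v$, labeled with the features at the ends of the walks. All vertices of $H_r=O\cup D_J$ have isomorphic trees, and at a tree-like vertex the labels are independent and identically distributed. Hence $\mathbb EY_v^w$ takes a single value $\pi_w$ on $O'\cup D'$.

**Step 3: all advice strings at once.** We use McDiarmid's inequality [17]. Suppose that changing the $i$-th of several independent inputs changes a function by at most $a_i$. Then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_i a_i^2)$, and the same bound holds for falling below the mean.

Let $W$ be $O'$ or $D'$, so that $|W|\ge m/2$. The feature of $u$ changes $\sum_{v\in W}Y_v^w$ by at most the number $a_u$ of vertices of $W$ within distance $r$ of $u$. We have $a_u\le B$ and $\sum_ua_u\le B|W|$, so $\sum_u a_u^2\le B^2|W|$. A deviation of $\delta|W|$ in a given direction thus has probability at most
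$$\exp(-2\delta^2|W|/B^2)\le\exp(-\theta^{2r+6}/4).$$
Since $n\le\theta^2m$, the advice has at most $\theta^{2r+5}$ bits. We take a union bound over all strings and both sets, using $\theta\ge100$. With probability at least $1-\delta$, every $w$ satisfies
$$\sum_{v\in O'}Y_v^w\le(\pi_w+\delta)|O'|\qquad\text{and}\qquad\sum_{v\in D'}Y_v^w\ge(\pi_w-\delta)|D'|.$$
On this event, apply the inequalities to the advice that is actually announced. They give
$$\frac{|\mathcal U'\cap O|}k\le\pi_w+2\delta\qquad\text{and}\qquad\frac{|\mathcal U'|}{|D_J|}\ge\pi_w-2\delta.$$
Off the event, $|\mathcal U'\cap O|/k\le1$. Taking expectations proves (3), since $5\delta\le\alpha/4$. ∎

## B Proofs for Section 3

*Proof of Proposition 5.* Whenever $x_v^{j+1}>0$, choose $h$ vertices of smallest load among those in $N[v]$ that are open at stage $j$. Charge $\beta x_v^{j+1}$ to each of them. The total charge is $\beta h|y|$.

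If $v$ charges $u$ at stage $j$, then $\ell_u^j\le\mu_v^j$, so
$$\beta x_v^{j+1}=x_v^j/\mu_v^j\le x_v^j/\ell_u^j.$$
Summing over $v\in N[u]$ shows that $u$ is charged at most $1$ at stage $j$. Since $\beta\le1$, that charge is also at most $x^{j+1}(N[u])$.

Consequently, the total charge to $u$ is at most $y(N[u])$. It is also at most $2$. To see this, let $j$ be the last stage at which $u$ is charged. Then $u$ is open at stage $j$, so its earlier charges sum to at most $\ell_u^1+\dots+\ell_u^j<\beta\le1$.

Thus $u$ is charged at most $2\min\{1,y(N[u])\}$. Summing over $u$ gives $\beta h|y|\le2\Phi(y)$. ∎

*Proof of Proposition 6.* Let $v\in A$, and suppose first that $I\ge1$. Choose a set $W\subseteq N[v]$ of $2h$ vertices that are open at stage $I-1$. They are open at every earlier stage too.

At stage $j$, fewer than $h$ open vertices of $N[v]$ have load below $\mu_v^j$. So at least $h$ vertices of $W$ have load at least $\mu_v^j$, and
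$$h\sum_{j=0}^{I-1}\mu_v^j\le\sum_{u\in W}\sum_{j=0}^{I-1}\ell_u^j<2h\beta.$$
The inequality of arithmetic and geometric means gives $\prod_j\mu_v^j\le(2\beta/I)^I$. Therefore
$$x_v^I=\frac{x_v^0}{\beta^I\prod_j\mu_v^j}\ \ge\ \frac{x_v^0}{\beta^{2I}(2/I)^I}=\frac{k}{n\,\beta^r(2/I)^I}.$$
The last equality uses the value of $x_v^0$ for the parity of $r$. If $I=0$, the resulting bound on $x_v^I$ holds by Step 1 of Alg. 1. Summing over $v\in A$ and using $|x^I|\le|z|$ completes the proof. ∎

*Proof of Proposition 7.* Call a vertex *closed* if it fails to be open at some stage. A closed vertex $u$ has $z(N[u])\ge\beta$, so there are at most $\Phi(z)/\beta$ closed vertices.

If $v\notin A$, then either $|N[v]|<2h$, or $N[v]$ had fewer than $2h$ open vertices at some stage. In both cases, $N[v]$ contains fewer than $2h$ vertices that are not closed.

Let $S$ be an optimal solution. The set $S\cap A$ covers at most $f_k(A)$ vertices. The set $S\setminus A$ covers at most $\Phi(z)/\beta$ closed vertices and at most $2hk$ others. ∎

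*Proof of Lemma 1.* By monotonicity, we may lower the probability of each $v$ to $1-e^{-z_v/(2\lambda)}$. Then $\mathbb E|W|\le k/2$. Since $1-e^{-t}\ge\min\{1,t\}/2$, a vertex $u$ is covered by $W$ with probability
$$1-e^{-z(N[u])/(2\lambda)}\ge\frac{\min\{1,z(N[u])\}}{4\lambda}.$$

Fix an order on $V$. Let $S$ consist of the first $k$ vertices of $W$, or all of $W$ if $|W|<k$. Condition on $v$ being the first vertex of $N[u]$ that lies in $W$. Among the vertices before $v$, this event only excludes some from $W$. So the expected number of vertices of $W$ before $v$ is still at most $k/2$. By Markov's inequality, $v\in S$ with conditional probability at least $1/2$.

Hence $S$ covers $u$ with probability at least $\min\{1,z(N[u])\}/(8\lambda)$. Summing over $u$ proves the lemma. ∎
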